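# Multivariate Density Estimation via Adaptive Partitioning: The Exact Posterior Concentration Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact worst-case concentration rate of the posterior under the binary partition prior of Liu and Wong. Suppose that histograms with $I$ cells approximate the true density on $[0,1)^p$ at Hellinger rate $I^{-r}$, and that some power of the density larger than one is integrable. The rate is then $(\log n/n)^{r/(2r+1)}$ for $p=1$ and $n^{-r/(2r+1)}\sqrt{\log n}$ for every $p\ge2$. In each case a single bounded density gives a matching lower bound. Without the integrability condition the power of $n$ changes. The worst-case rate becomes $n^{-(2r-1)/(4r)}$ up to a logarithmic factor when $r>1/2$, and the posterior can be inconsistent when $r<1/2$.

*MSC:* Primary 62G20; secondary 62G07.

*Keywords:* density estimation, binary partitions, posterior concentration, lower bounds.

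## 1. Introduction

This paper determines how fast a Bayesian density estimator built on adaptive partitions concentrates around the truth. A histogram on a regular grid needs exponentially many cells as the dimension $p$ grows, and a natural remedy is to let the data decide where to cut. The optional Pólya tree [17] and Bayesian sequential partitioning [13] do this through a prior on recursive binary partitions. Liu and Wong [12] analyzed a prior of the second kind. For square integrable densities whose Hellinger distance from the histograms with $I$ cells is of order $I^{-r}$, their Theorem 2.1 gives the adaptive rate
$$
n^{-\frac r{2r+1}}(\log n)^{2+\frac1{2r}}. \tag{1.1}
$$

Their theorem raises two questions. First, what is the true rate of this posterior on this class? Second, is the integrability assumption needed?

Theorem 2.1 below answers the first question. For the same prior, and under weaker assumptions, the exponent $2+1/(2r)$ in (1.1) can be replaced by $r/(2r+1)$ when $p=1$ and by $1/2$ when $p\ge2$. Neither rate can be improved by more than a constant. Theorem 2.2 answers the second question: without integrability the posterior loses a power of $n$, or fails to be consistent.

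The dimension matters for the following reason. A narrow spike of mass $\eta$ contributes $\eta$ to the squared Hellinger distance, but it can contribute $\eta\log n$ to the average log-likelihood. The posterior therefore spends many cells on such spikes. On the line this does little harm, because two binary partitions have a common refinement whose size is at most the sum of their sizes. In the plane, the cuts that locate the spikes cheaply can make another feature expensive to resolve. The posterior then gives up that feature, although it matters more in Hellinger distance.

We next review earlier work. The general theory of posterior rates is due to Ghosal, Ghosh and van der Vaart [7] and Shen and Wasserman [16]. The analysis in [12] was continued by Liu, Li and Wong [9, 10]. To our knowledge, (1.1) has remained the stated bound for the general approximation class, with no matching lower bound. Liu and Ma [11] obtained rates for Bayesian density trees over anisotropic Besov classes. Rates with small powers of $\log n$ are known under smoothness assumptions for Bayesian regression trees and forests [14, 8] and for optional Pólya trees [5]. Castillo and Ročková [6] proved that a logarithmic loss in supremum norm is unavoidable for Bayesian CART. Recently, Sha, Yu and Fong [15] treated a greedily chosen partition, for densities bounded away from zero and infinity.

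Our upper bound for $p\ge2$ is a careful use of the classical prior mass method. The other results need further arguments: a comparison of each partition with a refinement of itself when $p=1$, a density with two competing features when $p\ge2$, and an analysis of very deep partitions when integrability fails.

Section 2 specifies the prior and states the results. Sections 3 and 4 bound the numerator and the denominator of the posterior. Sections 5 and 6 prove the two theorems.

## 2. Main results on the exact concentration rate

Let $\Omega=[0,1)^p$, with Lebesgue measure $\mu$. We observe $Y=(Y_1,\dots,Y_n)$, an independent sample from a distribution $P_0$ with density $f_0$. Probabilities $\mathbb P$ and expectations $\mathbb E$ refer to this sample. We write
$$
\rho^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu,\qquad K(f,g)=\int f\log\frac fg\,d\mu .
$$
For densities, $\rho^2\le K$.

### 2.1. Densities on binary partitions

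A *binary partition* $T$ is obtained from $\{\Omega\}$ by repeatedly halving one cell along one coordinate. All intervals are closed on the left and open on the right. For each $T$ we fix one such construction, and call the rectangles occurring in it the *nodes* of $T$. There are $|T|$ final cells and $|T|-1$ bisected nodes.

Let $\mathcal T_I$ be the set of binary partitions with $I$ cells. Counting binary trees whose internal nodes are labelled by coordinates gives
$$
\#\mathcal T_I\le(4p)^{I-1}. \tag{2.1}
$$
Let $\Theta(T)$ be the set of densities that are constant on the cells of $T$. The sets $\Theta_I=\bigcup_{T\in\mathcal T_I}\Theta(T)$ increase with $I$.

### 2.2. Approximation error

For positive $r,A,\gamma,\Lambda$, define
$$
\mathcal A_r(A)=\{f\text{ a density}:\ \rho(f,\Theta_I)\le AI^{-r}\text{ for all }I\ge1\},
$$
$$
\mathcal F_r(A,\gamma,\Lambda)=\Big\{f\in\mathcal A_r(A):\ \int f^{1+\gamma}d\mu\le\Lambda\Big\}.
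$$
We say that $f$ has *exact order $r$* if $I^r\rho(f,\Theta_I)$ is bounded away from zero and infinity. The densities treated in [12] have exact order $r$ and are square integrable. Our upper bounds do not require exact order.

### 2.3. Prior specification

Fix $\lambda>0$, $\alpha>0$, $D\ge0$ and $\kappa>1$, and put $\tau_I=DI^{-\kappa}$. Let $\bar I_n$ be an integer with $\lfloor n/\log n\rfloor\le\bar I_n\le n$. The prior $\Pi$ first draws a partition from
$$
\pi(T)\propto\frac{\exp(-\lambda I\log I)}{\#\mathcal T_I},\qquad I=|T|\le\bar I_n .
$$
Given $T$, the cell probabilities $(\theta_B)_{B\in T}$ have the Dirichlet$(\alpha,\dots,\alpha)$ distribution conditioned on $\min_B\theta_B\ge\tau_I$. The density is $f=\sum_B\theta_B\mathbf 1_B/\mu(B)$. The finitely many sizes with $I\tau_I\ge1$ receive no mass. We regard the prior and the posterior as distributions of the pair $(T,f)$.

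Throughout we assume
$$
\kappa>2r+1. \tag{2.2}
$$
If $D=0$ there is no truncation, and (2.2) is no restriction. The setting of [12] is $\bar I_n=n$, $\alpha<1$, $D>0$ and $\kappa>\max(2,4r)$, which implies (2.2).

### 2.4. Posterior concentration rate

We call $\epsilon_n$ an *upper rate* on a class $\mathcal C$ if, for some constant $M$,
$$
\sup_{f_0\in\mathcal C}\mathbb E\,\Pi\big(\rho(f,f_0)>M\epsilon_n\mid Y\big)\to0 .
$$
In the sense of [4], we call $\epsilon_n$ a *lower rate* at $f_0$ if, for some $c>0$,
$$
\mathbb E\,\Pi\big(\rho(f,f_0)\le c\,\epsilon_n\mid Y\big)\to0 .
$$

**Theorem 2.1.** *Let $r>0$, let the prior be as in Section 2.3, and put*
$$
\epsilon_n=\begin{cases}n^{-\frac r{2r+1}}(\log n)^{\frac r{2r+1}},&p=1,\\[2pt] n^{-\frac r{2r+1}}(\log n)^{\frac12},&p\ge2.\end{cases}
$$

*(i) The sequence $\epsilon_n$ is an upper rate on every class $\mathcal F_r(A,\gamma,\Lambda)$. The constant $M$ does not depend on $p$, and the convergence is uniform over $p\le n$.*

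*(ii) For every fixed $p$ there is a density $f_0\le2$ of exact order $r$, not depending on $n$, at which $\epsilon_n$ is a lower rate.*

The density in (ii) satisfies all the assumptions of [12]. The next theorem removes the integrability condition.

**Theorem 2.2.** *Fix $p$, let the prior be as in Section 2.3, and put*
$$
\eta_n=n^{-\frac{2r-1}{4r}}(\log n)^{-\frac1{4r}} .
$$

*(i) Let $r>1/2$. On every class $\mathcal A_r(A)$, an upper rate is $\eta_n$ if $p=1$, and $\eta_n\sqrt{\log n}$ if $p\ge2$.*

*(ii) For every $r>0$ there is a density of exact order $r$ at which $\min\{\eta_n,(\bar I_n/n)^{1/2}\}$ is a lower rate. Hence $\eta_n$ is a lower rate if $r>1/2$. If $r<1/2$ and $\bar I_n=n$, the posterior is inconsistent at this density.*

Both proofs start from the ratio
$$
\Pi(T\mid Y)=\frac{w(T)}{\sum_Sw(S)},\qquad w(T)=\pi(T)\int e^{L_n(f)}\,d\Pi(f\mid T), \tag{2.3}
$$
where $L_n(f)=\sum_j\log f(Y_j)$. We bound the denominator by a single term $w(S)$, and allow $S$ to depend on $T$.

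### 2.5. Discussion

**2.5.1. Comparison with other estimators.** The bound for the sieve MLE quoted in [12, Theorem 2.2] has logarithmic exponent $1/2+r/(2r+1)$ and requires knowledge of $r$. Both exponents in Theorem 2.1 are smaller. On the other hand, by (2.1), histogram selection based on tests [2] attains $n^{-r/(2r+1)}$ on $\mathcal A_r(A)$ for fixed $p$. Our lower bounds therefore describe this posterior. They are not minimax lower bounds.

**2.5.2. Univariate case.** For $p=1$ and $r=1$, the rate $n^{-1/3}(\log n)^{5/2}$ of [12] improves to $(\log n/n)^{1/3}$. Without integrability, the exact worst-case rate is $(n\log n)^{-1/4}$.

**2.5.3. What remains open.** Theorem 2.1 is exact in every dimension. For $r>1/2$, Theorem 2.2 is exact when $p=1$, but its two bounds differ by $\sqrt{\log n}$ when $p\ge2$. It gives no upper bound at $r=1/2$.

## 3. Upper bound of the numerator

From now on $n$ is sufficiently large, $p\le n$, and
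$$
\ell=\log n,\qquad I_0=\big\lceil(n/\ell)^{\frac1{2r+1}}\big\rceil,\qquad I_1=\big\lceil n^{\frac1{2r+1}}\big\rceil,\qquad I_2=\big\lceil(n/\ell)^{\frac1{2r}}\big\rceil .
$$
Positive constants $C,c$ may change from line to line. They may depend on $r,\lambda,\alpha,D,\kappa$ and on constants in the hypotheses at hand, but not on $n$ or $p$.

Let $n_B$ be the number of observations in a set $B$. The population and empirical histograms on $T$ are
$$
f_T=\sum_{B\in T}\frac{P_0(B)}{\mu(B)}\mathbf 1_B,\qquad \hat f_T=\sum_{B\in T}\frac{n_B}{n\mu(B)}\mathbf 1_B .
$$
For every $f\in\Theta(T)$,
$$
L_n(\hat f_T)-L_n(f)=nK(\hat f_T,f)\ge n\rho^2(\hat f_T,f). \tag{3.1}
$$
For $0<t<1$ we measure the bias of $T$ by
$$
R_t(T)=\frac1t\int\big[(1-t)f_0+tf_T-f_0^{1-t}f_T^t\big]\,d\mu . \tag{3.2}
$$
The integrand is nonnegative, and $R_{1/2}(T)=\rho^2(f_0,f_T)$. The value $t=1/\ell$ will serve as a substitute for the Kullback–Leibler divergence.

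The first lemma is known; see [2].

**Lemma 3.1.** *If $g\ge0$ is constant on the cells of $T$, then $\rho^2(f_0,f_T)\le2\rho^2(f_0,g)$. The function $g$ need not be a density.*

*Proof.* On a cell $B$, let $a$ be the average of $\sqrt{f_0}$, and let $s=\sqrt{f_T}\ge a$. Then
$$
\int_B(\sqrt{f_0}-s)^2=2\mu(B)s(s-a)\le2\mu(B)(s^2-a^2)=2\min_z\int_B(\sqrt{f_0}-z)^2 .
$$
Sum over the cells. ∎

The next lemma is a union bound of the kind used for minimum complexity estimators [3, 19]. A sharper version of the multinomial moment bound in its proof is due to Agrawal [1]. Put
$$
\Delta(T)=|T|\log(24p)+\ell .
$$

**Lemma 3.2.** *If $\mathbb Ee^{X_T}\le3^{|T|}$ for every binary partition $T$, then with probability at least $1-1/n$ we have $X_T\le\Delta(T)$ for all $T$. Consequently, with probability at least $1-3/n$, for all $T$ and $t\in\{1/2,1/\ell\}$,*
$$
L_n(\hat f_T)-L_n(f_T)\le2\Delta(T), \tag{3.3}
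$$
$$
L_n(f_T)-L_n(f_0)\le-nR_t(T)+\Delta(T)/t. \tag{3.4}
$$

*Proof.* By Markov's inequality and (2.1), the first assertion fails with probability at most $n^{-1}\sum_{I\ge1}(12p)^I(24p)^{-I}=1/n$.

For (3.4), take $X_T=t\{L_n(f_T)-L_n(f_0)+nR_t(T)\}$. Then $\mathbb Ee^{X_T}=(1-tR_t(T))^ne^{ntR_t(T)}\le1$.

For (3.3), take $X_T=nK(\hat f_T,f_T)/2$. For a multinomial with two categories, Chernoff's bound gives $\mathbb P(2X_T>x)\le2e^{-x}$, so that $\mathbb Ee^{X_T}\le3$. With more categories, the chain rule writes $X_T$ as the binomial term for the first category plus the corresponding term for the remaining ones. Given the first count, the remaining counts are multinomial. Induction gives $\mathbb Ee^{X_T}\le3^{|T|-1}$. ∎

We now integrate out the cell probabilities. Let $\mathrm{Dir}_T$ be the untruncated Dirichlet prior on $\Theta(T)$, and put
$$
W_t(T)=\int e^{-tnK(\hat f_T,f)}\,d\mathrm{Dir}_T(f).
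$$

**Lemma 3.3.** *For $I=|T|\le n$ and $t\in\{1/2,1\}$,*
$$
\log W_t(T)=\Big(\alpha-\frac12\Big)\sum_{B\in T}\log(1+n_B)-\Big(\alpha I-\frac12\Big)\log\Big(1+\frac nI\Big)+O(I), \tag{3.5}
$$
*where the implied constant depends only on $\alpha$. In particular, $W_{1/2}(T)\le e^{CI}W_1(T)$ and $e^{-CI\ell}\le W_1(T)\le1$.*

*Proof.* With $x_B=tn_B$, $x=tn$ and $0^0=1$, the Dirichlet integral is
$$
W_t(T)=\frac{\Gamma(\alpha I)\,x^x}{\Gamma(x+\alpha I)}\prod_{B\in T}\frac{\Gamma(x_B+\alpha)}{\Gamma(\alpha)\,x_B^{x_B}} .
$$
Stirling's formula gives, uniformly in $z\ge0$ and $k\ge1$,
$$
\log\frac{\Gamma(z+\alpha k)}{\Gamma(\alpha k)}=z\log z-z+\Big(\alpha k-\frac12\Big)\log\Big(1+\frac zk\Big)+O(k).
$$
Here we used $0\le z\log(1+\alpha k/z)\le\alpha k$. Apply this formula with $(z,k)=(x_B,1)$ and $(x,I)$. The terms $z\log z$ and $z$ cancel. Replacing $tn_B$ and $tn$ by $n_B$ and $n$ in the remaining logarithms costs $O(I)$. This proves (3.5). The other claims follow from (3.5) and $K\ge0$. ∎

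## 4. Lower bound of the denominator

We first control the truncation. Let $z_{|T|}$ be the probability of $\{\min_B\theta_B\ge\tau_{|T|}\}$ under $\mathrm{Dir}_T$. Let $q_T$ be its probability under the Dirichlet distribution with parameters $(\alpha+n_B)_{B\in T}$.

**Lemma 4.1.** *Whenever $I\tau_I<1$, we have $z_I\ge e^{-CI}$. Whenever $I_0\le|T|\le n$, we have $q_T\ge\frac12\exp(-n^{-c}|T|)$.*

*Proof.* Consider a Dirichlet vector with parameters $a_1,\dots,a_I\ge\alpha$ of sum $a$. Write it as $\theta_i=Z_i/\sum_jZ_j$, with independent gamma variables $Z_i$ of shapes $a_i$. Each event $\{Z_i<4a\tau_I\}$ has probability at most
$$
\zeta=(4a\tau_I)^\alpha/\Gamma(\alpha+1).
$$
Suppose that $\zeta\le1/2$. Then none of these events occurs with probability at least $e^{-2\zeta I}$. Given that none occurs, $\sum_jZ_j$ has mean at most $2a$, so it is at most $4a$ with probability at least $1/2$. Hence $\min_i\theta_i\ge\tau_I$ with probability at least $\frac12e^{-2\zeta I}$.

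For $z_I$ we have $a\tau_I=\alpha DI^{1-\kappa}\to0$, and $z_I>0$ for the finitely many remaining sizes. For $q_T$ we have $a\tau_I\le(1+\alpha)DnI_0^{-\kappa}$, which decays like a power of $n$ by (2.2). ∎

Define
$$
v(T)=\pi(T)e^{L_n(\hat f_T)}W_1(T),\qquad
\Phi(T)=\int_{\{T\}\times\Theta(T)}e^{n\rho^2(f,\hat f_T)/2}\,d\Pi(\cdot\mid Y).
$$

**Lemma 4.2.** *If $\pi(T)>0$ and $I_0\le|S|\le\bar I_n$, then*
$$
w(S)\ge e^{-|S|}v(S)\ge\exp\{L_n(\hat f_S)-C|S|\ell\}, \tag{4.1}
$$
$$
\Pi(T\mid Y)\le\Phi(T)\le e^{C|T|+|S|}\,\frac{v(T)}{v(S)}, \tag{4.2}
$$
$$
\Phi(T)\le\pi(T)\exp\{L_n(\hat f_T)-L_n(\hat f_S)+C|T|+C|S|\ell\}. \tag{4.3}
$$

*Proof.* By (3.1) and conjugacy, $w(S)=v(S)q_S/z_{|S|}$. We have $z_{|S|}\le1$, $q_S\ge e^{-|S|}$ and $\pi(S)W_1(S)\ge e^{-C|S|\ell}$. This proves (4.1).

Again by (3.1), the unnormalized integral defining $\Phi(T)$ is at most
$$
\pi(T)e^{L_n(\hat f_T)}W_{1/2}(T)/z_{|T|}\le e^{C|T|}v(T).
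$$
The normalizing constant is at least $w(S)$. This gives (4.2), and (4.3) follows from (4.1) and $W_1(T)\le1$. ∎

It remains to find a small partition with a large likelihood.

**Definition 4.1.** Let $b\ge1$, and let $J=J_n$ be integers with $I_0\le J=o(n/\ell)$. We say that $f_0$ has a *$(J,b)$-fit* if there are nonrandom densities $g_n\in\Theta_{\lfloor bJ\rfloor}$ such that
$$
\mathbb P\big(L_n(f_0)-L_n(g_n)\le bJ\ell\big)\to1. \tag{4.4}
$$

To verify (4.4) we split the sample space according to the size of the likelihood ratio, as in the comparison of divergences by Wong and Shen [18].

**Lemma 4.3.** *Let $g$ be a density and $G=\{f_0>4g\}$. Then $P_0(G)\le4\rho^2(f_0,g)$. If $\nu\ge n\rho^2(f_0,g)$ and $\nu'\ge nP_0(G)$ are positive, then with probability at least $1-e^{-\nu}-1/\nu'$,*
$$
\sum_{j:\,Y_j\notin G}\log\frac{f_0}g(Y_j)\le10\nu\qquad\text{and}\qquad n_G\le2\nu' .
$$

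*Proof.* On $G$ we have $(\sqrt{f_0}-\sqrt g)^2\ge f_0/4$, which proves the first claim. With $0/0=0$, the exponential moment of $\mathbf 1_{G^c}\log(f_0/g)$ under $P_0$ is
$$
P_0(G)+\int_{G^c}\frac{f_0^2}g=1+\int_{G^c}\frac{(f_0-g)^2}g-\int_G(f_0-g)\le1+9\rho^2(f_0,g).
$$
Apply Markov's inequality to the exponential of the sum, and Chebyshev's inequality to $n_G$. ∎

**Lemma 4.4.** *In each case below, $f_0$ has a $(J,b)$-fit. The constant $b$ and the convergence in (4.4) are uniform over the stated class and over $p$.*

*(i) $f_0\in\mathcal F_r(A,\gamma,\Lambda)$ and $J=I_1$.*

*(ii) $f_0\in\mathcal A_r(A)$, $r>1/2$ and $J=I_2$.*

*(iii) $f_0\in\mathcal A_r(A)$, $1/2\le f_0\le3/2$ and $J=I_0$.*

*Proof.* For (i) and (ii), choose $h\in\Theta_J$ with $\rho(f_0,h)\le AJ^{-r}$, and put $g=(1-1/n)h+1/n\in\Theta_J$. Since $\rho^2(g,h)\le\|g-h\|_1\le2/n$,
$$
n\rho^2(f_0,g)\le\nu:=2A^2nJ^{-2r}+4 .
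$$
In both cases $\nu\to\infty$. Apply Lemma 4.3 with $\nu'=4\nu$, and use $g\ge1/n$. With probability tending to one,
$$
n_G\le8\nu,\qquad L_n(f_0)-L_n(g)\le10\nu+\sum_{j:\,Y_j\in G}\{\ell+\log f_0(Y_j)\}. \tag{4.5}
$$

In case (i), $\nu\le CJ$. Moreover, $\max_jf_0(Y_j)\le n^{2/\gamma}$ with probability at least $1-\Lambda/n$. The right side of (4.5) is then at most $CJ\ell$.

In case (ii), $\nu\le C\ell$. Every element of $\Theta_I$ is bounded by $2^{I-1}$, so Lemma 4.3 gives $P_0(f_0>2^{I+1})\le4A^2I^{-2r}$. Therefore
$$
P_0(\log f_0>t)\le Ct^{-2r},\qquad t\ge1 .
$$
Put $\xi_j=(\log f_0(Y_j)-J)_+$. Integrating the tail bound gives $\sum_j\mathbb E\xi_j\le CnJ^{1-2r}\le CJ\ell$. Fix $\beta\in(1/(2r),1)$. Then
$$
\mathbb P\big(\max_j\xi_j>J\ell^\beta\big)\le C\ell^{1-2r\beta}\to0 .
$$
The sum $\sum_j\min(\xi_j,J\ell^\beta)$ has variance at most $CJ^2\ell^{1+\beta}=o(J^2\ell^2)$. Thus $\sum_j\xi_j\le CJ\ell$ with probability tending to one. The right side of (4.5) is then at most $10\nu+8\nu(\ell+J)+\sum_j\xi_j\le CJ\ell$.

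In case (iii), Lemma 3.1 provides $S\in\mathcal T_J$ with $n\rho^2(f_0,f_S)\le2A^2J\ell$. For $g=f_S$ the set $G$ is empty, and Lemma 4.3 gives (4.4). ∎

## 5. Proof of Theorem 2.1

### 5.1. The upper bounds

Call a sequence of sets *negligible* if their posterior probabilities tend to zero in expectation.

**Proposition 5.1.** *Suppose that $f_0$ has a $(J,b)$-fit. There is a constant $M$, depending only on $b,r,\lambda,\alpha,D,\kappa$, for which the following sets are negligible:*

*(a) $\{|T|>MJ\}$;*

*(b) $\{n\rho^2(f,f_0)>MJ\ell\}$;*

*(c) $\{nR_{1/\ell}(T)>MJ\ell\log(24p)\}$.*

*If $p=1$ and $f_0\in\mathcal A_r(A)$, then for some $M'$ depending also on $A$, so is*

*(d) $\{n\rho^2(f,f_0)>M'(J+I_0\ell)\}$.*

*The convergence is uniform over any family of pairs $(f_0,p)$, with $p\le n$, on which (4.4) is uniform.*

*Proof.* Choose $S$ with $|S|=\lfloor bJ\rfloor$ and $g_n\in\Theta(S)$. We work on the event where (3.3), (3.4) and the inequality in (4.4) hold. On this event $L_n(\hat f_S)\ge L_n(f_0)-bJ\ell$.

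(a) This is the remaining mass argument of [7]. By (4.1), the denominator of (2.3) is at least $e^{L_n(f_0)-CJ\ell}$. By Fubini's theorem,
$$
\mathbb E\Big[e^{-L_n(f_0)}\sum_{|T|>M_0J}w(T)\Big]\le\pi(|T|>M_0J)\le Ce^{-\lambda M_0J\log J}.
$$
Since $\log J\ge\ell/(2r+2)$, the set $\{|T|>M_0J\}$ is negligible for a large constant $M_0$. For the rest of the proof we consider only $|T|\le M_0J$.

(b) We have
$$
\rho^2(f,f_0)\le3\{\rho^2(f,\hat f_T)+\rho^2(\hat f_T,f_T)+R_{1/2}(T)\},
$$
and $n\rho^2(\hat f_T,f_T)\le2\Delta(T)$ by (3.1) and (3.3). Now use (4.3), (3.3), and (3.4) with $t=1/2$:
$$
\int_{\{T\}\times\Theta(T)}e^{n\rho^2(f,f_0)/6}\,d\Pi(\cdot\mid Y)\le\Phi(T)e^{\Delta(T)+nR_{1/2}(T)/2}\le\pi(T)e^{5\Delta(T)+CJ\ell}.
$$
Since $p\le n$, we have $\Delta(T)\le CJ\ell$. Sum over $T$ and apply Markov's inequality to the posterior.

(c) The same three inequalities with $t=1/\ell$ give
$$
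\Pi(T\mid Y)\le\pi(T)\exp\{-nR_{1/\ell}(T)+(\ell+2)\Delta(T)+CJ\ell\}.
$$
Since $\ell\le J$, we have $\Delta(T)\le CJ\log(24p)$. Summing over the partitions in (c) proves the claim.

(d) Choose $S_0\in\mathcal T_{I_0}$ with $\rho(f_0,\Theta(S_0))\le AI_0^{-r}$, and let $U$ be the common refinement of $T$ and $S_0$. When $p=1$, both trees are subtrees of the tree of all dyadic intervals, and $U$ corresponds to their union. Thus $U$ is a binary partition obtained from $T$ by fewer than $I_0$ bisections. In particular, $I_0\le|U|\le(M_0+1)J\le\bar I_n$.

We compare $v(T)$ with $v(U)$. The definition of the prior gives
$$
\pi(T)/\pi(U)\le4^{|U|}e^{\lambda I_0(1+\ell)}.
$$
One bisection changes each of the two main terms in (3.5) by at most $C\ell$. Applying (3.5) to $T$ and to $U$ therefore gives
$$
W_1(T)/W_1(U)\le e^{C(J+I_0\ell)}.
$$
Finally, $\hat f_T\in\Theta(U)$, so (3.1) gives $L_n(\hat f_U)-L_n(\hat f_T)\ge n\rho^2(\hat f_U,\hat f_T)$. By (4.2), with $U$ in place of $S$,
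$$
\Phi(T)\le\exp\{C(J+I_0\ell)-n\rho^2(\hat f_U,\hat f_T)\}. \tag{5.1}
$$

By (3.3) and Lemma 3.1,
$$
n\rho^2(\hat f_U,f_U)\le2\Delta(U)\le CJ,\qquad n\rho^2(f_U,f_0)\le2A^2nI_0^{-2r}\le2A^2I_0\ell .
$$
Apply the triangle inequality along $f,\hat f_T,\hat f_U,f_U,f_0$. Together with (5.1), it yields
$$
\int_{\{T\}\times\Theta(T)}e^{n\rho^2(f,f_0)/8}\,d\Pi(\cdot\mid Y)\le e^{C(J+I_0\ell)}.
$$
There are at most $4^{M_0J}$ partitions to sum over. Markov's inequality completes the proof. ∎

Theorem 2.1(i) follows from Lemma 4.4(i). For $p\ge2$, use (b) and $I_1\ell/n\asymp\epsilon_n^2$. For $p=1$, use (d), $I_1\le I_0\ell$ and $I_0\ell/n\asymp\epsilon_n^2$.

### 5.2. The lower bound for $p=1$

Let $x_1,x_2,\dots$ be the binary digits of $x$, and define
$$
f_0(x)=1+a\sum_{j\ge1}2^{-jr}(-1)^{x_j},\qquad a=(2^r-1)/2 .
$$
Then $1/2\le f_0\le3/2$, so $\rho(f_0,f_T)\asymp\|f_0-f_T\|_2$ uniformly in $T$.

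The regular partition with $2^k$ cells has $\|f_0-f_T\|_2\le C2^{-kr}$. Conversely, let $|T|=I$ and choose $j$ with $2I\le2^j<4I$. The cells longer than $2^{-j}$ cover at least half of $[0,1)$. On each of them, the variance of $f_0$ under the uniform distribution is at least $a^24^{-jr}$, because the undetermined digits are independent. Hence $\|f_0-f_T\|_2\ge cI^{-r}$. By Lemma 3.1, $f_0$ has exact order $r$.

By Lemma 4.4(iii) and Proposition 5.1(a), $|T|\le MI_0$ outside a negligible set. Every density on such a partition satisfies $\rho(f,f_0)\ge c(MI_0)^{-r}\asymp\epsilon_n$. This proves Theorem 2.1(ii) for $p=1$.

### 5.3. The lower bound for $p\ge2$

Denote the first two coordinates by $x,y$, and their binary digits by $x_j,y_j$. A node has *$x$-depth* $d$ if its first side has length $2^{-d}$, that is, if it fixes $x_1,\dots,x_d$. The *$y$-depth* is defined in the same way.

**The density.** The construction uses an integer $u\ge3$, which will be chosen last. Constants $C,c$ do not depend on $u$, although the threshold for "sufficiently large $n$" may.

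Let $Q_m=\{2^{-m-1}\le x<2^{-m}\}$ for $m\ge0$. For $m\ge1$, put
$$
H_m=4^{m/r},\qquad a_m=m+1+u,\qquad d_m=a_m+\lceil\log_2(2m)\rceil,\qquad \beta_m=2^{-ru}\sqrt m\,2^{-m}.
$$
Let $k_m$ be the least nonnegative integer with $m2^{k_m}\ge H_m$. Then $m2^{k_m}\le CH_m$, $\beta_m\le1/2$ and $H_m^{-2r}=16^{-m}$. Define
$$
F_m=Q_m\cap\{x_{a_m}=0\},\qquad E_m=Q_m\cap\{x_{a_m}=1,\ y_{k_m+1}=\dots=y_{k_m+3m}=0\}.
$$
We have $\mu(E_m)=16^{-m}/4$. On $Q_m$, $m\ge1$, set
$$
f_0=2^{-m}\big(1+\beta_m(-1)^{x_{d_m}}\mathbf 1_{F_m}\big)+\mathbf 1_{E_m}. \tag{5.2}
$$
These blocks have total mass $1/6+1/60$. On $Q_0$, let $f_0$ be the constant that makes it a density. Then $0<f_0\le2$ almost everywhere.

Each block carries spikes on $E_m$ and an oscillation on $F_m$. Ignoring both costs
$$
\int_{Q_m}(\sqrt{f_0}-2^{-m/2})^2\le(4^{-ru}m+1)16^{-m}. \tag{5.3}
$$
We use three ways of partitioning $Q_m$.

- The *ruled* partition fixes the digits of $x$ up to $x_{d_m}$. It has at most $2^{u+2}m$ cells, and $f_0-\mathbf 1_{E_m}$ is constant on each.
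- The *comb* fixes $y_1,\dots,y_{k_m}$, and then reads further digits of $y$ until a one appears or $3m$ of them have been read. It has $(3m+1)2^{k_m}\le CH_m$ cells.
- The *full* partition fixes the digits of $x$ up to $x_{a_m}$. It then rules the stripes in $F_m$ and applies the comb to each of the other stripes. It has at most $C2^uH_m$ cells, and $f_0$ is constant on each.

The comb locates the spikes in the $y$ direction but misses the oscillation. The next lemma shows that handling both features requires about $2^u$ times as many cells. Let $\mu_m$ and $\sigma_m$ be the uniform distributions on $Q_m$ and $E_m$. The fraction of the spikes missed by $T$ is
$$
s_m(T)=\sigma_m(f_T\le6\cdot2^{-m}).
$$

**Lemma 5.1.** *Let $m\ge5$, and let $T$ be any binary partition of $\Omega$.*

*(a) If $|T|\le H_m/4$, then $\rho^2(f_0,f_T)\ge2^{-5}16^{-m}$.*

*(b) If $|T|\le2^{u-3}H_m$ and $s_m(T)\le1/4$, then $\rho^2(f_0,f_T)\ge2^{-7}4^{-ru}m\,16^{-m}$.*

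*Proof.* We may assume that $\rho^2(f_0,f_T)\le8^{-m}/16$, since otherwise both conclusions hold. Call a cell *deep* if its $y$-depth is at least $k_m+m$, and let $Z$ be the union of the deep cells.

A cell $B$ that is not deep leaves the digits $y_{k_m+m+1},\dots,y_{k_m+3m}$ free. Hence
$$
\mu(B\cap E_m)\le4^{-m}\mu(B\cap Q_m),\qquad \sigma_m(B)\le4^{m+1}\mu(B\cap Q_m).
$$
Suppose in addition that $f_T>6\cdot2^{-m}$ on $B$. On $Q_m\setminus E_m$ we have $f_0\le\frac32\,2^{-m}$, and this set contains at least three quarters of $B\cap Q_m$. Therefore
$$
\int_B(\sqrt{f_0}-\sqrt{f_T})^2\ge2^{-m}\mu(B\cap Q_m)\ge\tfrac14\,8^{-m}\sigma_m(B).
$$
Cells of this kind thus have total $\sigma_m$-measure at most $1/4$. It follows that
$$
\sigma_m(Z)\ge\tfrac34-s_m(T). \tag{5.4}
$$

Every point of $Z$ lies in $m$ nested bisected nodes, of $y$-depths $k_m,\dots,k_m+m-1$. A node of $y$-depth at least $k_m$ has $\sigma_m$-measure at most $2^{-k_m}$. Summing over the bisected nodes gives $m\sigma_m(Z)\le|T|2^{-k_m}$, so $\sigma_m(Z)\le|T|/H_m$.

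(a) The last bound and (5.4) give $s_m(T)\ge1/2$. On $E_m\cap\{f_T\le6\cdot2^{-m}\}$ we have $f_0\ge1$ and $f_T\le1/4$. Hence $\rho^2(f_0,f_T)\ge\mu(E_m)/8$.

(b) Now $\sigma_m(Z)\ge1/2$ by (5.4). Let $V$ be the union of the nodes whose $y$-depth equals $k_m$ and whose $x$-depth is less than $a_m$.

For a point of $Z\setminus V$, all $m$ nested nodes have $x$-depth at least $a_m$. Such a node also fixes the $u-1$ digits $x_{m+2},\dots,x_{a_m-1}$, so its $\sigma_m$-measure is at most $2^{1-u-k_m}$. The same count as before gives
$$
\sigma_m(Z\setminus V)\le2^{1-u}|T|/H_m\le\tfrac14 .
$$
Thus $\sigma_m(V)\ge1/4$.

Membership in $V$ depends only on $x_1,\dots,x_{a_m-1}$, on $y_1,\dots,y_{k_m}$, and on the coordinates other than $x$ and $y$. These variables have the same joint law under $\sigma_m$ and $\mu_m$. Under $\mu_m$ they are independent of $x_{a_m}$. Hence
$$
\mu_m(V\cap F_m)=\tfrac12\sigma_m(V)\ge\tfrac18 .
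$$

The set $V$ is a union of cells of $y$-depth at least $k_m$. If such a cell has $x$-depth at least $d_m$, its $\mu_m$-measure is at most
$$
2^{-(d_m-m-1)-k_m}\le2^{-u-1}/H_m .
$$
These cells have total $\mu_m$-measure at most $1/16$. So the cells of $x$-depth less than $d_m$ cover a part of $F_m$ of $\mu_m$-measure at least $1/16$.

For each cell $B$ of the latter kind, $f_0$ takes the values $2^{-m}(1\pm\beta_m)$ on two halves of $B\cap F_m$, whereas $f_T$ is constant. Since $\sqrt{1+\beta_m}-\sqrt{1-\beta_m}\ge\beta_m$, we obtain
$$
\rho^2(f_0,f_T)\ge\frac{\mu(Q_m)}{16}\cdot\frac{2^{-m}\beta_m^2}4=2^{-7}4^{-ru}m\,16^{-m}.\qquad∎
$$

**Lemma 5.2.** *The density (5.2) has exact order $r$. It has an $(I_1,b)$-fit with a constant $b$ that depends only on $r$, and in particular not on $u$.*

*Proof.* Given $k\ge1$, cut off the blocks $Q_0,\dots,Q_{2k}$. Use the full partition for $1\le m\le k$ and the ruled partition for $k<m\le2k$. The remaining cell has $P_0$-mass at most $C16^{-k}$. This partition has at most $C2^uH_k$ cells, and its squared Hellinger error is at most $C16^{-k}=CH_k^{-2r}$ by Lemma 3.1. Hence $\rho(f_0,\Theta_I)=O(I^{-r})$. For the reverse bound, apply Lemmas 5.1(a) and 3.1 with the least $m\ge5$ such that $H_m\ge4I$.

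To construct the fit, let $m_0$ and $m_1$ be the largest integers with $2^uH_{m_0}\le I_1$ and $H_{m_1}\le I_1$. Let $m_2=\lceil\log_2n\rceil$, so that $m_0\le m_1\le m_2$. Form $S$ by cutting off $Q_0,\dots,Q_{m_2}$. Use the full partition for $1\le m\le m_0$ and the comb for $m_0<m\le m_1$, and make no other cuts. Summing geometric series gives $|S|\le CI_1$. The remaining cell $Q_*=\{x<2^{-m_2-1}\}$ has mass at most $Cn^{-2}$, so it contains no observation with probability tending to one.

By the choice of $m_0$, we have $16^{-m_0-1}\le4^{ru}I_1^{-2r}$. Lemma 3.1 and (5.3) give, for large $n$,
$$
n\rho^2(f_0,f_S)\le2n\sum_{m>m_0}(4^{-ru}m+1)16^{-m}+\frac Cn\le C(\ell+4^{ru})I_1\le CI_1\ell .
$$

Let $G=\{f_0>4f_S\}$. For $m_0<m\le m_2$, we have $f_S\ge2^{-m}$ on $Q_m$, so $G\cap Q_m\subset E_m$. If the block is combed, then $f_S=2^{-m}+1/2$ on $E_m$, and $G\cap Q_m$ is empty. Thus
$$
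G\subset Q_*\cup\bigcup_{m_1<m\le m_2}E_m,\qquad nP_0(G)\le Cn16^{-m_1}+C/n\le CI_1 .
$$
On $G\setminus Q_*$ we have $\log(f_0/f_S)\le\log2^{m_2+1}\le C\ell$. Apply Lemma 4.3 with $\nu=CI_1\ell$ and $\nu'=CI_1$. It gives $L_n(f_0)-L_n(f_S)\le CI_1\ell$ with probability tending to one. ∎

*Proof of Theorem 2.1(ii) for $p\ge2$.* By Lemma 5.2 and Proposition 5.1(a),(c), outside a negligible set we have
$$
|T|\le M_1I_1,\qquad R_{1/\ell}(T)\le M_1\ell I_1^{-2r}. \tag{5.5}
$$
The constant $M_1$ depends on $p$, $r$ and the prior, but not on $u$.

For a constant $\delta\in(0,1)$, let $m=m(n)$ be the largest integer with $H_m\le\delta I_1$. Then $2^m\asymp n^{r/(4r+2)}$. On $E_m\cap\{f_T\le6\cdot2^{-m}\}$ we have $f_0\ge1$. For large $n$, the bracket in (3.2) with $t=1/\ell$ is therefore bounded below on this set by
$$
1-\frac1\ell-(6\cdot2^{-m})^{1/\ell},
$$
which tends to $1-e^{-r/(4r+2)}>0$. The bracket is nonnegative elsewhere. Hence, for a constant $c_r>0$ depending only on $r$,
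$$
R_{1/\ell}(T)\ge c_r\ell\,16^{-m}s_m(T)\ge c_r\ell\,(\delta I_1)^{-2r}s_m(T).
$$

Choose $\delta$ so that $M_1\delta^{2r}/c_r\le1/4$. Then choose $u\ge3$ so that $2^{u-3}\ge4^{1/r}M_1/\delta$. This fixes $f_0$.

Since $H_m>4^{-1/r}\delta I_1$, every partition satisfying (5.5) has $s_m(T)\le1/4$ and $|T|\le2^{u-3}H_m$. By Lemmas 5.1(b) and 3.1, every $f\in\Theta(T)$ then satisfies
$$
\rho^2(f,f_0)\ge2^{-8}4^{-ru}m\,16^{-m}\ge c\,4^{-ru}\ell I_1^{-2r}\asymp\epsilon_n^2 .
$$
This completes the proof of Theorem 2.1. ∎

## 6. Proof of Theorem 2.2

For part (i), note that $I_2/n\asymp\eta_n^2$ and $I_0\ell=o(I_2)$. The claim follows from Lemma 4.4(ii) and Proposition 5.1(b),(d).

For part (ii), we use a singularity that draws the posterior into a long chain of bisections. The Dirichlet prior then gives the cells of this chain far more mass than they have under $P_0$.

**The density.** Let $x$ be the first coordinate and $G_j=\{x<2^{-j}\}$. Define
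$$
f_0=2^j\big(j^{-2r}-(j+1)^{-2r}\big)\quad\text{on }G_{j-1}\setminus G_j,\qquad j\ge1 .
$$
Then $P_0(G_j)=(j+1)^{-2r}$.

Let $S_j$ be the binary partition with the $j+1$ cells $G_0\setminus G_1,\dots,G_{j-1}\setminus G_j,G_j$. Lemma 3.1 gives $\rho^2(f_0,f_{S_j})\le2(j+1)^{-2r}$. Conversely, every $g\in\Theta_I$ is bounded by $2^{I-1}$, so the triangle inequality in $L^2(G_{2I})$ gives
$$
\rho(f_0,g)\ge(2I+1)^{-r}-2^{-I/2}.
$$
Since $\rho(f_0,\Theta_I)$ is nonincreasing in $I$, the density $f_0$ has exact order $r$.

For a small constant $\delta>0$, put
$$
N=\min\{\lfloor\delta I_2\rfloor,\bar I_n-1\},\qquad k=\lfloor N/4\rfloor,\qquad S=S_N,\qquad \nu=nP_0(G_N).
$$
For large $n$ we have $N/4\ge I_0$ and $\nu\ge(2\delta)^{-2r}\ell$. Also $N^{2r+1}/n\to\infty$.

**The posterior builds a long chain.** Let $\mathcal B$ be the set of partitions with fewer than $N/4$ cells contained in $G_k$. We show that $\mathcal B$ is negligible.

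Suppose that $T$ has a node with first side $[0,2^{-j})$, where $j\ge N/2$. For each $i=k,\dots,j-1$, the path to this node halves the side $[0,2^{-i})$ and leaves behind a sibling contained in $G_k$. These siblings are disjoint, so $T$ has at least $j-k\ge N/4$ cells in $G_k$.

Consequently, if $T\in\mathcal B$, every cell meeting $G_N$ has first side $[0,2^{-j})$ with $j<N/2$. Since $f_0$ depends only on $x$, we have $f_T\le2^{N/2}$ on $G_N$. On the same set, $f_S=2^N(N+1)^{-2r}$. Thus $\log(f_T/f_S)\le-N/4$ on $G_N$ for large $n$.

Outside $G_N$ we have $f_S=f_0$. The variables
$$
X_T=\sum_{j:\,Y_j\notin G_N}\log\frac{f_T}{f_0}(Y_j)-\nu
$$
satisfy $\mathbb Ee^{X_T}\le(1+\nu/n)^ne^{-\nu}\le1$. By Lemma 3.2 and Chebyshev's inequality, with probability tending to one we have $n_{G_N}\ge\nu/2$, together with (3.3) and $X_T\le\Delta(T)$ for all $T$. On this event, every $T\in\mathcal B$ satisfies
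$$
L_n(\hat f_T)-L_n(\hat f_S)\le L_n(\hat f_T)-L_n(f_S)\le3\Delta(T)+\nu-\nu N/8 .
$$
By (4.3),
$$
\Pi(\mathcal B\mid Y)\le e^{CN\ell-\nu N/16}\sum_T\pi(T)\big(e^C(24p)^3\big)^{|T|}.
$$
For fixed $p$ the sum is bounded, because $\pi(|T|=I)\le Ce^{-\lambda I\log I}$. The constant $C$ does not depend on $\delta$, and $\nu\ge(2\delta)^{-2r}\ell$. Hence $\mathcal B$ is negligible for sufficiently small $\delta$. Fix such a $\delta$; constants may now depend on it.

**The chain receives too much mass.** We may also restrict attention to $|T|\le CN\ell$. For $r>1/2$, this follows from Lemma 4.4(ii) and Proposition 5.1(a). For $r\le1/2$, it holds for all $|T|\le n$, because $N\ge cn/\ell$.

Fix such a partition $T\notin\mathcal B$. Without truncation, the posterior cell probabilities given $T$ are normalized independent gamma variables of shapes $\alpha+n_B$. The cells inside $G_k$ have total shape at least $\alpha N/4$. All cells together have total shape at most $(1+\alpha)n$. By Chernoff's bound, outside an event of probability at most $2e^{-cN}$, the corresponding gamma sums are at least $\alpha N/8$ and at most $2(1+\alpha)n$. In that case
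$$
\int_{G_k}f\ge\frac{\alpha N}{16(1+\alpha)n}. \tag{6.1}
$$

Truncation multiplies the probability of the exceptional event by at most $1/q_T$. Since $I_0\le|T|\le CN\ell$, Lemma 4.1 gives $1/q_T\le2e^{o(N)}$. So (6.1) holds outside a negligible set.

On the other hand, $P_0(G_k)\le(N/4)^{-2r}=o(N/n)$. Therefore, outside a negligible set,
$$
\rho(f,f_0)\ge\Big(\int_{G_k}f\Big)^{1/2}-P_0(G_k)^{1/2}\ge c\,(N/n)^{1/2}.
$$
Since $N/n\asymp\min\{\eta_n^2,\bar I_n/n\}$, this proves Theorem 2.2(ii). ∎
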